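# No-Regret Reinforcement Learning in Nonlinear Systems with Noisy Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear system driven by Gaussian noise and measured through a noisy sensor is the standard model of stochastic control. It has remained open whether reinforcement learning (RL) can control such a system with $\sqrt K$ regret over $K$ episodes, at a cost polynomial in the horizon $H$. Existing guarantees of this kind need either linear dynamics or a finite-rank hidden process that can be stably recovered from the observations. We answer the question positively for finitely many actions and any fixed dimension. The drift and the mean reward may be arbitrary bounded measurable functions, and the sensor may be any map of linear growth with a Lipschitz inverse. All three are unknown. Our algorithm, Hermite-OMLE, represents the system through orthogonal polynomials and has regret $\widetilde{\mathcal O}(H^{5/2}\sqrt K)$ against the best history-dependent policy, which is optimal in $K$ up to logarithms. A variant, Legendre-OMLE, handles transition densities of finite smoothness. We also prove that an exponential dependence on the ratio between the variances of sensor noise and process noise is necessary.

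## 1. Introduction

In *reinforcement learning* (RL), an agent must control an environment while it is still learning how that environment works. The cost of learning is measured by the *regret*, which grows as $\sqrt K$ in finite Markov decision processes (MDPs) (Azar et al., 2017). The same rate holds for several continuous models, including the *linear quadratic regulator* (Abbasi-Yadkori & Szepesvári, 2011) and nonlinear systems with known features and Gaussian noise (Kakade et al., 2020). Maran et al. (2024) showed that the features need not be given: expanding a *smooth MDP* in orthogonal polynomials makes it approximately linear. In all these works the agent sees the state exactly.

*Partially observable MDPs* (POMDPs) drop this requirement, and in general they need exponentially many episodes (Krishnamurthy et al., 2016). Two families are known to escape this barrier. *Linear systems* with linear sensors form the first (Lale et al., 2020). The second consists of *revealing POMDPs* (Jin et al., 2020; Liu et al., 2022) and their finite-rank extensions (Cai et al., 2022; Liu et al., 2023; Chen et al., 2023a), in which a bounded linear map recovers the relevant hidden information from the law of the observations. Neither family contains the basic nonlinear model

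$$s_{h+1}=f_h(s_h,a_h)+\xi_h,\qquad o_h=g_h(s_h)+\zeta_h, \tag{1}$$

with Gaussian $\xi_h$ and $\zeta_h$. To our knowledge, no $\sqrt K$ bound polynomial in the horizon was available for (1) with nonparametric $f_h$, even in dimension one with $g_h(s)=s$.

**Why Is Sensor Noise Hard?** Recovering the law of $s_h$ from that of $o_h$ is a Gaussian deconvolution. This problem has no bounded inverse, and its estimation rates over smoothness classes are logarithmic (Fan, 1991). The condition number on which the theory of revealing POMDPs rests is therefore infinite. Nor can the poorly visible part of the state distribution be ignored, since a nonlinear drift or reward may depend on exactly that part.

**Our Contributions.** We define two classes of POMDPs with continuous hidden states (Section 3). We carry the orthogonal representation of Maran et al. (2024) over to them, and replace the missing inverse by a chain of approximate ones (Section 4). This gives $\widetilde{\mathcal O}(\sqrt K)$ regret for model (1) and a polynomial rate under finite smoothness. A lower bound identifies the price of sensor noise (Section 5). Section 6 discusses earlier work, and all proofs are in Appendix B.

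## 2. Preliminaries

**POMDPs and policies.** States lie in $\mathbb R^{d_S}$, observations lie in $\mathbb R^{d_O}$, and $d=\max\{d_S,d_O\}$. There are $A\ge2$ actions. Let $\mathcal N$ denote the standard Gaussian density, and let $\mathcal M$ be a set of probability densities on $\mathbb R^{d_S}$. A model is a tuple $\theta=(\mu,(g_h,G_h)_{h\le H})$. An episode starts from a hidden density $m_1\sim\mu$ in $\mathcal M$, and step $h$ proceeds as follows.

1. The hidden state is drawn as $s_h\sim m_h$.
2. The agent sees $o_h=g_h(s_h)+\zeta_h$, with independent noise $\zeta_h\sim\mathcal N$, and chooses $a_h$.
3. A pair $(r_h,m_{h+1})\in\{0,1\}\times\mathcal M$ is drawn from the Markov kernel $G_h(\cdot\mid s_h,a_h)$, and the agent sees the reward $r_h$.

Rewards in $[0,1]$ can be rounded at random to $\{0,1\}$, in which case policies see the rounded value. We write $z_h=(o_h,a_h,r_h)$ and $\tau_h=(z_1,\dots,z_h)$. A policy $\pi$ may use the entire observed history. Under $\pi$, the density of $\tau_h$ factors as $\pi(\tau_h)P_\theta(\tau_h)$, where $\pi(\tau_h)$ is the product of the probabilities of the chosen actions.

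**Agent's goal.** Let $J_\theta(\pi)$ be the expectation of $\sum_h r_h$. An agent playing $\pi_1,\dots,\pi_K$ in the model $\theta$ has regret

$$R_K=\sum_{k=1}^K\Big(\sup_\pi J_\theta(\pi)-J_\theta(\pi_k)\Big).$$

Throughout, $K\ge3$ and $\delta\in(0,1)$.

**Measures and smoothness.** The Euclidean norm is $|\cdot|$. For a signed measure, $\|\cdot\|$ is the total variation norm, which is the $L^1$ norm when there is a density. A signed kernel $\mathsf W$ acts linearly on measures and has norm $\sup_x\|\mathsf W\delta_x\|$. We use the mixture kernel $\mathsf M\delta_m=m$ and, for a sensor $g$, the observation kernel $\mathsf O\delta_s=\mathcal N(\cdot-g(s))$. The space $\mathcal C^{\nu,1}$ consists of functions whose derivatives up to order $\nu$ are Lipschitz. Its norm is the largest essential supremum of a derivative of order at most $\nu+1$.

## 3. Smoothness in POMDPs

Fix known constants $B,\kappa\ge1$. Our first assumption holds throughout the paper.

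**Assumption 1** *(Admissible sensor).* Every $g_h$ is measurable and satisfies, for all $s,s'$,

$$|s-s'|\le\kappa\,|g_h(s)-g_h(s')|,\qquad |g_h(s)|\le B(1+|s|).$$

Some condition of this kind is needed, because an uninformative sensor can hide the combination lock of Krishnamurthy et al. (2016). Our two classes differ in the choice of $\mathcal M$.

**Assumption 2** *(Gaussian POMDP).* $\mathcal M=\{\mathcal N(\cdot-x):|x|\le B\}$.

This covers (1) with a Gaussian initial state and any measurable, possibly random, drift with $|f_h|\le B$. Known noise levels can be normalized to one. For the identity sensor, $\kappa^2$ then becomes the ratio of the sensor variance to the process variance, or $1$ if that ratio is smaller. Neither the drift nor the reward has to be continuous.

**Assumption 3** *(Smooth POMDP of order $\nu$).* $\mathcal M$ is the set of densities in $\mathcal C^{\nu,1}(\mathbb R^{d_S})$ that have norm at most $B$ and vanish outside $[-1,1]^{d_S}$.

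Here the process noise is unknown and need not be additive. The Strongly Smooth MDPs of Maran et al. (2024) are smooth in the current state and action, whereas we ask for smoothness in the next state only.

## 4. Orthogonal Function Representations

We represent the hidden densities by their coefficients in an orthonormal polynomial basis. For Gaussian POMDPs, the weight is $\lambda=\mathcal N$ and the polynomials are those of Hermite. For Smooth POMDPs, $\lambda$ is the uniform density on $[-1,1]^{d_S}$ and the polynomials are those of Legendre.

**Lemma 1** *(Feature maps).* For every $\varepsilon\in(0,1)$, there are a vector $\boldsymbol\psi$ of $\widetilde N$ polynomials, orthonormal in $L^2(\lambda)$, and a measurable map $\boldsymbol\varphi:\mathcal M\to\mathbb R^{\widetilde N}$ such that

$$\|m-\boldsymbol\varphi(m)^\top\boldsymbol\psi\,\lambda\|\le\varepsilon,\qquad|\boldsymbol\varphi(m)|\le\Phi\qquad\text{for all }m\in\mathcal M.$$

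In the Gaussian case, $\widetilde N\le(2eB^2+2\log_2(1/\varepsilon)+2)^d$ and $\Phi=e^{B^2/2}$. In the Smooth case, $\widetilde N\le C_{d,\nu,B}\,\varepsilon^{-d/(\nu+1)}$ and $\Phi=2^dB+1$.

### 4.1. The Algorithms: Hermite-OMLE and Legendre-OMLE

Set

$$\varepsilon=\frac{\delta}{111AHK},\qquad \ell=\sqrt d+\sqrt{2\log(1/\varepsilon)},\qquad \bar B=B(1+B+\ell)+\ell .$$

Apply Lemma 1 to $\mathcal M$ at accuracy $\varepsilon$. Apply its Gaussian case also to the densities $\mathcal N(\cdot-y)$ on $\mathbb R^{d_O}$ with $|y|\le\bar B$, and denote the outcome by $\boldsymbol\psi^O,\boldsymbol\varphi^O(y),\widetilde N_O,\Phi_O$. The *coefficients* of a model are the entries of $\int\boldsymbol\varphi\,d\mu$ together with the numbers

$$c^{h,a,r}_{ijl}=\int_{|s|\le B+\ell}\int_{\mathcal M}\psi_i(s)\lambda(s)\,\varphi^O_j(g_h(s))\,\varphi_l(m')\,G_h(\{r\}\times dm'\mid s,a)\,ds .$$

Divide the coefficient space into cubes of side $\varepsilon/(\widetilde N^2\widetilde N_O\Phi)$. The finite set $\Theta$ contains one model of the class for each cube that the class meets.

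**Lemma 2** *(Finite representation).* Under any policy, the laws of $\tau_H$ in two models from the same cube differ by at most $\delta/(3K)$ in norm. Moreover,

$$\log|\Theta|\le3AH\widetilde N^2\widetilde N_O\log\big(4\widetilde N^2\widetilde N_O\Phi^2\Phi_O/\varepsilon\big).$$

On $\Theta$ we run optimistic maximum likelihood estimation (OMLE; Liu et al., 2022). Fix a $1/K$-optimal policy $\pi_\theta$ for each $\theta\in\Theta$, and let $\beta=\log(3|\Theta|/\delta)$. In episode $k$:

1. Keep the models whose likelihood $\prod_{i<k}P_\theta(\tau_H^i)$ is at least $e^{-\beta}$ times the largest one.
2. Among them, choose $\theta_k$ maximizing $J_\theta(\pi_\theta)$.
3. Play $\pi_k=\pi_{\theta_k}$ and record the trajectory $\tau^k_H$.

We call the algorithm **Hermite-OMLE** or **Legendre-OMLE** according to the basis for $\mathcal M$.

### 4.2. Why Is a Bounded Inverse Not Needed?

The sensor can be inverted approximately, up to a frequency cutoff $\Omega$.

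**Lemma 3** *(Approximate inverse).* There is $C_0\ge1$, depending only on $d$, with the following property. For every admissible sensor and every $\Omega\ge1$, there is a kernel $\mathsf W$ with $\|\mathsf W\|\le e^{C_0\kappa^2\Omega^2}$ and

$$\|\mathsf M-\mathsf W\mathsf O\mathsf M\|\le\begin{cases}C_0\,e^{-\Omega^2/4}&\text{in the Gaussian case,}\\ C_{d,\nu,B}\,\Omega^{-\nu-1}&\text{in the Smooth case.}\end{cases}$$

Even in the Gaussian case, using this lemma once at accuracy $1/K$ costs a factor $K^{\mathcal O(\kappa^2)}$, which is too much. Our analysis applies a *coarse* inverse to the current observation instead. What it misses is a small operator applied to the previous state distribution, which we reconstruct from the previous observation. That second reconstruction is multiplied by the small operator, so it can afford a sharper inverse.

Continuing backward in time, the cutoffs grow geometrically and the error falls doubly exponentially. A window of $\mathcal O(\kappa^2\log\log K)$ steps is therefore enough. Everything before the window enters almost linearly through the features of Lemma 1, so the potential argument for linear problems applies.

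## 5. Theoretical Guarantees

Our main result determines the order in $K$ of the regret for model (1).

**Theorem 1.** There is $C$, depending only on $d$, such that in every Gaussian POMDP, with probability at least $1-\delta$, Hermite-OMLE satisfies

$$R_K\le H^{5/2}\sqrt K\;Y^{C\kappa^2\log A},\qquad\text{where } Y=2B\log(AHK/\delta).$$

For every $\alpha\in(0,1]$, with probability at least $1-\delta$, it also satisfies

$$R_K\le Y^{C\kappa^2}A^{C\kappa^2\log(2/\alpha)}H^{5/2}K^{1/2+\alpha}. \tag{2}$$

The proof is in Appendix B.5. The class contains Bernoulli bandits, so the order $\sqrt K$ cannot be improved. Bound (2) gives up an arbitrarily small power of $K$ in exchange for a polynomial dependence on $A$.

The dependence on $B$ is polynomial, although the hidden chain may need a time exponential in $B^2$ to mix. This lets us cover unbounded systems as well. Suppose that under every policy, the centers of $m_1,\dots,m_H$ stay in the ball of radius $B$ with probability at least $1-\delta/K$. Projecting the centers onto the ball changes the interaction with probability at most $\delta$. Theorem 1 then holds with failure probability $2\delta$ and an added term $2H$.

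Under finite smoothness the regret is still polynomially sublinear, in contrast with the logarithmic rates of deconvolution.

**Theorem 2.** Fix $A,B,\kappa,d,\nu,\delta$ with $\nu+1>4d$. In every Smooth POMDP of order $\nu$, with probability at least $1-\delta$, Legendre-OMLE satisfies

$$R_K\le H^3K^{\frac12+\frac{2d}{\nu+1}+o(1)},$$

where $o(1)\to0$ as $K\to\infty$, uniformly in $H$ and in the model.

The proof is in Appendix B.6. We do not claim that this exponent is optimal. Our last result explains why $\kappa^2$ appears in the exponents of Theorem 1.

**Theorem 3.** Let $d=1$, $n=\min\{H,1+\lfloor\kappa^2/48\rfloor\}$, $K\ge A^{6n}$ and $B\ge\kappa\sqrt{6\log K}$. For every algorithm there is a Gaussian POMDP, with the known sensor $g_h(s)=s/\kappa$, in which

$$\mathbb E[R_K]\ge\tfrac1{60}\sqrt{A^nK}.$$

The proof is in Appendix B.7. Take $H=1+\lfloor\kappa^2/48\rfloor$ and $K=A^{6H}$, and let $A\to\infty$. It follows that for any fixed $\alpha\le1/24$, the power of $A$ in (2) must grow linearly in $\kappa^2$, as it does in our bound.

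## 6. Comparison with Related Literature

Table 1 summarizes the closest settings.

| Work | State | Main structure |
|---|---|---|
| Kakade et al. (2020); Ren et al. (2022); Maran et al. (2024) | continuous, observed | low-complexity or smooth dynamics |
| Lale et al. (2020) | continuous, hidden | linear dynamics and sensor |
| Jin et al. (2020); Liu et al. (2022) | finite, hidden | bounded inverse |
| Cai et al. (2022); Wang et al. (2022) | continuous, hidden | finite rank, bounded inverse |
| Liu et al. (2023); Chen et al. (2023a) | predictive state | finite rank, well-conditioned |
| **Theorem 1** | **continuous, hidden** | **arbitrary bounded drift, infinite rank, no bounded inverse** |

*Table 1. Structure required by earlier guarantees and by ours.*

### 6.1. Continuous Systems

The plan of linearizing with orthogonal polynomials, controlling norms by Parseval's identity and running an existing algorithm on the result is due to Maran et al. (2024). Ren et al. (2022) observed that Gaussian noise gives nonlinear dynamics a linear structure. Both works assume an observed state. Mhammedi et al. (2020) allow nonlinear sensors, but their dynamics are linear and their state can be decoded from one observation. The results for linear systems allow continuous inputs and scale polynomially with the dimension, so ours do not subsume them.

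### 6.2. Revealing POMDPs

The closest result is that of Liu et al. (2023). They single out continuous spaces under partial observability as a main challenge, and they treat Gaussian observations of finitely many hidden states. Our algorithm is OMLE applied to a new model class. The telescoping of operator errors and its combination with Hellinger distance follow Liu et al. (2022) and Chen et al. (2023a). The new elements are the chain of inverses with growing cutoffs and a potential argument run separately for each window. Combination locks were used for lower bounds in finite revealing POMDPs by Chen et al. (2023b). Ours hides the lock in a high frequency of the state density.

### 6.3. Finite Windows and Deconvolution

Finite-window policies are usually justified by filter stability (Golowich et al., 2022; Jordan & Kamgarpour, 2026), and Kara et al. (2024) extend this approach to continuous spaces. Exponential forgetting gives windows of order $\log K$, over which the number of action sequences is a power of $K$. Our windows in Theorem 1 are exponentially shorter, and they restrict only the analysis.

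Several of our tools have classical precedents. Reconstructing a state from past outputs with a contracting error is the principle of the observer (Luenberger, 1971). Lemma 2 is in the spirit of entropy bounds for Gaussian mixtures (Ghosal & van der Vaart, 2001), and Lemma 3 uses the smoothing argument behind deconvolution inequalities (Nguyen, 2013). The envelope in Appendix B.4 plays the role of coverability (Xie et al., 2023).

## 7. Conclusions

With finitely many actions, a nonlinear Gaussian system with an admissible noisy sensor can be controlled with regret $\widetilde{\mathcal O}(\sqrt K)$, without any regularity of its drift or reward. The ill-posedness of the sensor affects the logarithmic factors and the dependence on the number of actions, but it does not change the exponent of $K$.

**Future works.** Our algorithms are not computationally efficient. At the rate $\sqrt K$, our upper bound contains $A^{\mathcal O(\kappa^2\log\log K)}$ and our lower bound contains $A^{\Omega(\kappa^2)}$, and we do not know which is sharp. Continuous actions, sensors that are injective only over several steps, and the optimal exponent in Theorem 2 also remain open.

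## A. Notation

Integrals over $z=(o,a,r)$ use Lebesgue measure in $o$ and counting measure in $(a,r)$. We identify densities with measures and often omit history arguments.

| Symbol | Meaning |
|---|---|
| $\mathsf O_h$ | observation kernel of $g_h$ |
| $\mathsf T_h(z)$ | the kernel $\delta_s\mapsto\mathcal N(o-g_h(s))\,G_h(\{r\}\times\cdot\mid s,a)$ |
| $u_h$ | unnormalized state law: $u_1=\mathsf M\mu$ and $u_{h+1}(\tau_h)=\mathsf M\mathsf T_h(z_h)u_h(\tau_{h-1})$ |
| $q_h$ | unnormalized observation law $\mathsf O_hu_h$ |
| $V,\gamma$ | $V=2(2\bar B)^d$ and $\gamma=1/(2V)$ |

In this notation, $P_\theta(\tau_h)=\|u_{h+1}(\tau_h)\|$. For a family of signed measures $v(\tau_h)$, let $\|v\|_\pi=\int\pi(\tau_h)\|v(\tau_h)\|\,d\tau_h$. Since $\mathcal N$ is at most one and integrates to one,

$$\|\mathsf T_h(z)\|\le1,\qquad\|\mathsf T_hv\|_\pi\le\|v\|_\pi\quad\text{for every family }v(\tau_{h-1}). \tag{3}$$

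By Gaussian concentration, each of the events $|s_h|>B+\ell$ and $|\zeta_h|>\ell$ has probability at most $\varepsilon$. Hence $|o_h|>\bar B$ has probability at most $2\varepsilon$, in every model and under every policy.

## B. Omitted Proofs

We repeatedly use the following consequence of the Cauchy–Schwarz inequality and Parseval's identity:

$$\|x^\top\boldsymbol\psi\,\lambda\|\le\|x^\top\boldsymbol\psi\|_{L^2(\lambda)}=|x|. \tag{4}$$

### B.1. Feature maps (Lemma 1)

The generating function of the normalized Hermite polynomials gives

$$\mathcal N(s-x)=\mathcal N(s)\sum_{\mathbf i}\frac{x^{\mathbf i}}{\sqrt{\mathbf i!}}\,\psi_{\mathbf i}(s).$$

The squared coefficients of total degree $n$ sum to $|x|^{2n}/n!$. Let $\boldsymbol\varphi$ list the coefficients of degree at most $N=\lceil2eB^2+2\log_2(1/\varepsilon)\rceil$. Then $|\boldsymbol\varphi|^2\le e^{B^2}$ and $\widetilde N\le(N+1)^d$. As in (4), the squared error is at most $\sum_{n>N}(eB^2/n)^n\le2^{-N}\le\varepsilon^2$.

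In the Smooth case we use Jackson's theorem (Bagby et al., 2002; see also Maran et al., 2024, Appendix B.5). It states that for $N>\nu$, every $m\in\mathcal C^{\nu,1}$ is within $C_{d,\nu}\|m\|_{\mathcal C^{\nu,1}}N^{-\nu-1}$ of a polynomial of degree at most $N$, uniformly on the cube.

Choose the least $N>\nu$ that makes this error at most $2^{-d-1}\varepsilon$ for norm $B$. The set $\mathcal M$ is compact in the uniform norm. Hence finitely many polynomials of degree at most $N$ approximate all of its elements within $2^{-d}\varepsilon$ on the cube. Let $p$ be the first of them that does so for $m$, and let $\boldsymbol\varphi(m)$ be the Legendre coefficients of $2^{d_S}p$. The $L^1$ error is at most $\varepsilon$, and Parseval's identity gives $|\boldsymbol\varphi(m)|\le2^dB+1$. ∎

### B.2. The finite representation (Lemma 2)

There are at most $3AH\widetilde N^2\widetilde N_O$ coefficients. By (4), each has absolute value at most $\Phi\Phi_O$. Counting cubes gives the bound on $|\Theta|$.

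Fix $h,a,r$ and $m\in\mathcal M$. The density of $\mathsf M\mathsf T_h(o,a,r)m$ at $s'$ is

$$\iint m(s)\,\mathcal N(o-g_h(s))\,m'(s')\,G_h(\{r\}\times dm'\mid s,a)\,ds.$$

We measure errors in $L^1(do\,ds')$. Restricting to $|s|\le B+\ell$ costs at most $\varepsilon$, and on this set $|g_h(s)|\le\bar B$. Replacing the three densities by their approximations from Lemma 1 costs at most $(1+\varepsilon)^3-1\le7\varepsilon$. The result is

$$\sum_{i,j,l}c^{h,a,r}_{ijl}\,\varphi_i(m)\,(\psi^O_j\mathcal N)(o)\,(\psi_l\lambda)(s').$$

For two models $\theta,\theta'$ in the same cube, these sums differ by at most $\varepsilon$. Their original densities thus differ by at most $17\varepsilon$. Summing over $(a,r)$ gives

$$\int\big\|(\mathsf M\mathsf T_h(z)-\mathsf M\mathsf T'_h(z))\,m\big\|\,dz\le34A\varepsilon .$$

In the same way, $\|u_1-u_1'\|\le3\varepsilon$. Now write

$$u_{h+1}-u'_{h+1}=\mathsf M\mathsf T_h(u_h-u'_h)+(\mathsf M\mathsf T_h-\mathsf M\mathsf T'_h)u'_h .$$

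Here $u'_h$ is a nonnegative mixture of elements of $\mathcal M$, and $\|u'_h\|_\pi=1$. By (3) and induction, $\|u_{H+1}-u'_{H+1}\|_\pi\le37AH\varepsilon=\delta/(3K)$. Taking total masses completes the proof. ∎

### B.3. The approximate inverse (Lemma 3)

In each dimension $p\in\{d_S,d_O\}$, fix a real Schwartz function $\chi$ whose Fourier transform equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Then $\int\chi=1$, and all moments of positive order vanish. Let $\mathsf S_\Omega$ be convolution with $\chi_\Omega=\Omega^p\chi(\Omega\,\cdot)$. For $\Omega\ge1$, the following hold with constants depending only on $d$.

- **(a)** $\|\mathsf S_\Omega\|\le C$ and $\|\mathsf S_\Omega\delta_s-\mathsf S_\Omega\delta_{s'}\|\le C\Omega|s-s'|$.
- **(b)** $\|\mathcal N-\mathsf S_\Omega\mathcal N\|\le Ce^{-\Omega^2/4}$.
- **(c)** There is a function $k_\Omega$ with $k_\Omega*\mathcal N=\chi_\Omega$ and $\|k_\Omega\|\le Ce^{3\Omega^2}$.

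Fact (a) holds because $\chi$ and $\nabla\chi$ are integrable. For the other two, the Cauchy–Schwarz inequality and Plancherel's theorem bound $\|f\|$ by a constant times the sum of the $L^2$ norms of the derivatives of $\hat f$ up to order $p$. In (b), the transform is $(1-\hat\chi(\omega/\Omega))e^{-|\omega|^2/2}$, supported on $|\omega|\ge\Omega$. In (c), it is $\hat\chi(\omega/\Omega)e^{|\omega|^2/2}$, supported on $|\omega|\le2\Omega$. Differentiation adds only polynomial factors in $\omega$, which the stated exponents absorb.

By Assumption 1 and Kirszbraun's extension theorem, there is a $\kappa$-Lipschitz map $\tilde g:\mathbb R^{d_O}\to\mathbb R^{d_S}$ with $\tilde g(g(s))=s$. For $\Omega'\ge1$, let $\mathsf W_0$ be the kernel that convolves with $k_{\Omega'}$, pushes forward by $\tilde g$, and then applies $\mathsf S_\Omega$. By (c),

$$\mathsf W_0\mathsf O\delta_s=\int\chi_{\Omega'}(y)\,\mathsf S_\Omega\delta_{\tilde g(g(s)+y)}\,dy .$$

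Set $\mathsf U=\mathsf W_0\mathsf O-\mathsf S_\Omega$. By (a),

$$\|\mathsf U\|\le C\kappa\Omega\int|y|\,|\chi_{\Omega'}(y)|\,dy\le C'\kappa\Omega/\Omega',$$

where we may take $C'\ge1$. Choose $\Omega'=2C'\kappa\Omega$. The Neumann series then defines a kernel $(I+\mathsf U)^{-1}$ of norm at most $2$.

Let $\mathsf W=(I+\mathsf U)^{-1}\mathsf W_0$. Its norm is at most $Ce^{3\Omega'^2}$, as required. Moreover,

$$I-\mathsf W\mathsf O=(I+\mathsf U)^{-1}(I-\mathsf S_\Omega),$$

so $\|\mathsf M-\mathsf W\mathsf O\mathsf M\|\le2\sup_{m\in\mathcal M}\|m-\mathsf S_\Omega m\|$.

In the Gaussian case, (b) concludes the proof. In the Smooth case, expand $m(s-y)$ in $y$ to order $\nu$. The terms of positive degree vanish against $\chi_\Omega$. The remainder has $L^1(ds)$ norm at most $C_{d,\nu,B}|y|^{\nu+1}$, and integrating it against $|\chi_\Omega|$ gives the claim. ∎

### B.4. A general regret bound

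Both upper bounds follow from the next statement.

**Proposition 4.** Let $L\ge1$, and let $\Lambda_j\ge1$ and $\eta_j>0$ for $0\le j<L$. Suppose that every admissible sensor has kernels $\mathsf W^j$ with $\|\mathsf W^j\|\le\Lambda_j$ and $\|\mathsf M-\mathsf W^j\mathsf O\mathsf M\|\le\eta_j$, and that

$$\eta_0\cdots\eta_{j-1}\Lambda_j\le\Lambda_0\gamma^j\quad(j<L),\qquad\eta_0\cdots\eta_{L-1}\le1/K. \tag{5}$$

Let $\widetilde N_1$ be the length of the feature map of Lemma 1 at accuracy $\gamma^L/(2K)$, and set

$$Z=2A^L(2B)^d,\qquad\Xi=2\widetilde N_1\log(1+K\Phi^2\gamma^{-2L}).$$

Then, for a universal constant $C$, with probability at least $1-\delta$,

$$R_K\le CH^2\Lambda_0\gamma^{-1}Z\sqrt{\Xi\beta K}.$$

*Proof.*

**Step 1: the likelihood.** Let $\star\in\Theta$ represent the cube of the true model. By Lemma 2, replacing the true model by $\star$ changes the law of the whole interaction by at most $\delta/3$ and the regret by at most $H$. We therefore let $\star$ generate the data.

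Define $\mathrm{Hel}^2_\pi(\theta)=\int\pi(\tau_H)\big(\sqrt{P_\theta}-\sqrt{P_\star}\big)^2d\tau_H$. For each $\theta\in\Theta$, the two processes

$$\prod_{i<k}\frac{P_\theta(\tau^i_H)}{P_\star(\tau^i_H)},\qquad\prod_{i<k}\sqrt{\frac{P_\theta(\tau^i_H)}{P_\star(\tau^i_H)}}\;e^{\mathrm{Hel}^2_{\pi_i}(\theta)/2}$$

are nonnegative supermartingales starting at one. By Ville's inequality and a union bound, with probability at least $1-2\delta/3$ none of them ever exceeds $e^\beta$. We work on this event. The first process shows that $\star$ is always kept. The likelihood ratio of $\theta_k$ to $\star$ is at least $e^{-\beta}$, so the second process gives

$$\sum_{i<k}\mathrm{Hel}^2_{\pi_i}(\theta_k)\le3\beta. \tag{6}$$

**Step 2: conventions.** To avoid boundary cases, we prepend fictitious steps $-L,\dots,0$. They use a fixed density in $\mathcal M$, a fixed admissible sensor and zero rewards, and step $0$ draws $m_1\sim\mu$. Policies play a fixed action during these steps and ignore them afterwards. Values and Hellinger distances are unchanged, and $q_h$ does not depend on the model for $h\le0$.

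From now on, integrals over histories, including those in $\|\cdot\|_\pi$, are restricted to histories whose observations all have norm at most $\bar B$. Inequality (3) remains valid. The pairs $(o,r)$ allowed at one step have measure at most $V$, and the discarded histories have probability at most $2(H+L+1)\varepsilon$.

Finally, only the mass of $u_{H+1}$ matters. Let $\mathsf F_h=\mathsf M\mathsf T_h$ for $h<H$, and let $\mathsf F_Hv$ be the signed total mass of $\mathsf T_Hv$. We redefine $u_{H+1}=q_{H+1}=P_\theta(\tau_H)$, viewed as a measure on one point. Then $u_{h+1}=\mathsf F_hu_h$ for all $h$, and $\mathsf F_h$ also satisfies (3).

**Step 3: reconstruction over a window.** Fix a candidate $\theta$. Objects without a star refer to it. Let $\mathsf W_h^j$ be the kernels for its sensor $g_h$, and set $\mathsf E^j_h=\mathsf M-\mathsf W^j_h\mathsf O_h\mathsf M$. For $-L<h\le H$,

$$u_h=\mathsf W^j_hq_h+\mathsf E^j_h\mathsf T_{h-1}u_{h-1}.$$

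Define $\Gamma_{h,0}=I$ and $\Gamma_{h,j+1}=\Gamma_{h,j}\mathsf E^j_{h-j}\mathsf T_{h-j-1}$. Apply the last identity $L$ times, using index $j$ at step $h-j$. For $0\le h\le H$ this gives

$$u_h=\mathcal R_h[q]+\Gamma_{h,L}u_{h-L},\qquad\mathcal R_h[q]:=\sum_{j<L}\Gamma_{h,j}\mathsf W^j_{h-j}\,q_{h-j}. \tag{7}$$

By (3) and (5), for every history and every policy,

$$\|\Gamma_{h,j}\mathsf W^j_{h-j}\|\le\Lambda_0\gamma^j,\qquad\|\Gamma_{h,L}u_{h-L}\|_\pi\le1/K. \tag{8}$$

Put $\mathcal R_{H+1}[q]=q_{H+1}$. For $0\le h\le H$, define the linear map $\mathcal D_h=\mathsf F_h\mathcal R_h-\mathcal R_{h+1}$. Collecting terms, we obtain

$$\mathcal D_h[q]=\sum_{j=0}^L\mathsf D_{h,j}(w)\,q_{h+1-j}(\tau_{h-j}),\qquad\|\mathsf D_{h,j}(w)\|\le\Lambda\gamma^j, \tag{9}$$

where $\Lambda=2\Lambda_0/\gamma$. The kernels $\mathsf D_{h,j}$ depend on the history only through the *window* $w=(z_{h-L+1},\dots,z_h)$. Since $u_{h+1}=\mathsf F_hu_h$, equations (7) and (8) show that the candidate's own observation laws satisfy

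$$\|\mathcal D_h[q]\|_\pi\le2/K. \tag{10}$$

The *residual* of the candidate is obtained by inserting the true observation laws instead: $\rho_h=\mathcal D_h[q^\star]$.

**Step 4: the residuals bound the regret.** Let $\hat u_h=\mathcal R_h[q^\star]$. Then

$$u_{h+1}-\hat u_{h+1}=\mathsf F_h(u_h-\hat u_h)+\rho_h .$$

At the two ends, $u_0-\hat u_0=\Gamma_{0,L}u_{-L}$ and $u_{H+1}-\hat u_{H+1}=P_\theta-P_\star$. By (3) and (8),

$$\|P_\theta-P_\star\|_\pi\le\frac1K+\sum_{h=0}^H\|\rho_h\|_\pi .$$

Returns lie in $[0,H]$, so

$$J_\theta(\pi)-J_\star(\pi)\le H\|P_\theta-P_\star\|_\pi+2H(H+L+1)\varepsilon.$$

As $\star$ is always kept, $\sup_\pi J_\star(\pi)\le J_{\theta_k}(\pi_k)+1/K$. Write $\rho^k_h$ for the residual of $\theta_k$. Summing over episodes and adding the cost of Step 1 gives

$$R_K\le5H+L+H\sum_{h=0}^H\sum_{k=1}^K\|\rho^k_h\|_{\pi_k}. \tag{11}$$

We fix $h$ for the rest of the proof.

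**Step 5: past data bound the residuals.** Define

$$Q(\tau_h)=\sum_{j=0}^L\gamma^jP_\star(\tau_{h-j}),\qquad f(\tau_h)=\frac{\|\rho_h(\tau_h)\|}{\Lambda Q(\tau_h)}.$$

The weight $Q$ does not depend on the candidate. By (9), $\|\rho_h\|\le\Lambda Q$. Hence $f\le1$, and histories with $Q=0$ can be ignored.

Let $e(\tau_i)=\int\big(\sqrt{q_{i+1}}-\sqrt{q^\star_{i+1}}\big)^2$, where the integral is over the next observation. For $x,y\ge0$ we have $|x^2-y^2|\le2y|x-y|+(x-y)^2$. The Cauchy–Schwarz inequality therefore gives

$$\|q_{i+1}-q^\star_{i+1}\|\le2\sqrt{P_\star(\tau_i)\,e(\tau_i)}+e(\tau_i).$$

Set $\bar e=\sum_{j=0}^L\gamma^je(\tau_{h-j})$. Write $\rho_h=\mathcal D_h[q^\star-q]+\mathcal D_h[q]$ and apply (9) and Cauchy–Schwarz once more. This yields

$$f\le2\sqrt{\bar e/Q}+\bar e/Q+\|\mathcal D_h[q]\|/Q.$$

Since $f\le1$, the last two terms can be replaced by their square roots. Squaring gives

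$$Qf^2\le18\,\bar e+2\|\mathcal D_h[q]\| .$$

Marginalization does not increase Hellinger distance, so $\int\pi(\tau_i)e(\tau_i)\,d\tau_i\le\mathrm{Hel}^2_\pi(\theta)$. Integrating over $j$ further steps multiplies this by at most $V^j$. As $\gamma V=1/2$, we get $\int\pi\bar e\,d\tau_h\le2\,\mathrm{Hel}^2_\pi(\theta)$. Let $f_k$ be the function $f$ for $\theta_k$. Then (6) and (10) give

$$\sum_{i<k}\int\pi_i\,Q\,f_k^2\,d\tau_h\le108\beta+4. \tag{12}$$

**Step 6: linearization.** Split $\tau_h=(\tau,w)$, where $\tau=\tau_{h-L}$. We have $u^\star_{h-L+1}(\tau)=\mathsf M\sigma_\tau$ for a nonnegative measure $\sigma_\tau$ on $\mathcal M$ of mass $P_\star(\tau)$. Each $q^\star_{h+1-j}$ with $0\le j\le L$ is the image of $\mathsf M\sigma_\tau$ under a kernel of norm at most one that depends only on $w$. By (9), there is thus a kernel $\mathsf L_k(w)$ with

$$\rho^k_h(\tau,w)=\mathsf L_k(w)\,\mathsf M\sigma_\tau,\qquad\|\mathsf L_k(w)\|\le2\Lambda.$$

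Take $\boldsymbol\varphi$ and $\boldsymbol\psi$ from Lemma 1 at accuracy $\gamma^L/(2K)$, and define

$$X(\tau,w)=\frac{\int\boldsymbol\varphi\,d\sigma_\tau}{Q(\tau,w)},\qquad n_{k,w}(x)=\frac{\|\mathsf L_k(w)(x^\top\boldsymbol\psi\,\lambda)\|}{\Lambda}.$$

The function $n_{k,w}$ is a seminorm on $\mathbb R^{\widetilde N_1}$, and $X$ does not depend on $k$. Since $Q\ge\gamma^LP_\star(\tau)$, Lemma 1 and (4) give

$$|X|\le\Phi\gamma^{-L},\qquad n_{k,w}(x)\le2|x|,\qquad|f_k-n_{k,w}(X)|\le1/K. \tag{13}$$

We also need an envelope for $Q$. Let $\bar m(s)=\sup_{m\in\mathcal M}m(s)$. In both classes $\|\bar m\|\le(2B)^d$. In the Gaussian class this follows by taking the supremum one coordinate at a time, since each factor integrates to $1+2B/\sqrt{2\pi}\le2B$. As $\mathsf M\sigma_\tau\le P_\star(\tau)\bar m$ and the kernels $\mathsf F^\star$ are nonnegative,

$$Q(\tau,w)\le P_\star(\tau)\bar Q(w),\qquad\bar Q(w):=\sum_{j=0}^L\gamma^j\big\|\mathsf F^\star_{h-j}\cdots\mathsf F^\star_{h-L+1}\bar m\big\|,$$

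where the product is empty for $j=L$. Integrate the $j$-th term over $w$. By (3) with the uniform policy, each of the first $L-j$ steps contributes a factor at most $A$. Each remaining step contributes at most $AV$. Hence

$$\int\bar Q(w)\,dw\le A^L(2B)^d\sum_j(\gamma V)^j\le Z. \tag{14}$$

**Step 7: one potential for each window.** Fix $w$. The measure

$$p_{k,w}(d\tau)=\frac{\pi_k(\tau,w)\,Q(\tau,w)}{\bar Q(w)}\,d\tau$$

has mass at most $\int\pi_k(\tau)P_\star(\tau)\,d\tau\le1$. Define

$$M_k=\int XX^\top dp_{k,w},\qquad\Sigma_k=I+\sum_{i<k}M_i,\qquad b_k(w)=4+\sum_{i<k}\int n_{k,w}(X)^2\,dp_{i,w}.$$

Given $x$, the Hahn–Banach theorem provides $v$ with $v^\top x=n_{k,w}(x)$ and $|v^\top y|\le n_{k,w}(y)$ for all $y$. Then $|v|\le2$ and $v^\top\Sigma_kv\le b_k(w)$. It follows that $n_{k,w}(x)^2\le b_k(w)\,x^\top\Sigma_k^{-1}x$.

Let $y_k(w)=\min\{1,\operatorname{tr}(\Sigma_k^{-1}M_k)\}$. From (13), $f_k\le1$ and $b_k\ge1$, we obtain

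$$\int f_k\,dp_{k,w}\le\frac1K+\sqrt{b_k(w)\,y_k(w)}. \tag{15}$$

We bound the two factors in turn. First,

$$y_k\le2\log\big(1+\operatorname{tr}(\Sigma_k^{-1}M_k)\big)\le2\log\frac{\det\Sigma_{k+1}}{\det\Sigma_k},$$

so (13) gives $\sum_ky_k(w)\le\Xi$ for every $w$. Second, $n_{k,w}(X)^2\le2f_k^2+2/K^2$, so (12) and (14) give

$$\int\bar Q\,b_k\,dw\le4Z+216\beta+8+2Z/K\le7Z+216\beta,$$

where we used $Z\ge8$. Multiply (15) by $\Lambda\bar Q(w)$, integrate over $w$ and sum over $k$. By the Cauchy–Schwarz inequality,

$$\sum_k\|\rho^k_h\|_{\pi_k}\le\Lambda\Big(Z+\sqrt{Z\,\Xi\,K\,(7Z+216\beta)}\Big).$$

Substituting into (11), and using $L\le Z$ and $\beta,\Xi\ge1$, proves the proposition. ∎

### B.5. Proof of the regret bound for Hermite-OMLE (Theorem 1)

In this proof, $C$ depends only on $d$ and may change from line to line. Apply Lemma 3 with $\Omega^2=4(t+\log C_0)$. For every $t\ge1$, it gives a kernel of norm at most $e^{ct}$ and error at most $e^{-t}$, where $c=4C_0(1+\log C_0)\kappa^2$. Choose

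$$t_0=2\log\frac1\gamma+\frac\alpha c\log K,\qquad t_j=t_0\Big(1+\frac1{2c}\Big)^j,\qquad L=\Big\lceil4c\log\Big(1+\frac1\alpha\Big)\Big\rceil,$$

and set $\Lambda_j=e^{ct_j}$ and $\eta_j=e^{-t_j}$.

We check (5). The partial sums are $S_j=\sum_{i<j}t_i=2c(t_j-t_0)$. Therefore

$$ct_j-S_j=ct_0-S_j/2\le ct_0-jt_0/2\le ct_0+j\log\gamma,$$

which is the first condition. Since $(1+1/(2c))^{4c}\ge e$, we have $S_L\ge2ct_0/\alpha\ge\log K$, which is the second.

The quantities $\bar B$, $1/\gamma$, $\widetilde N$, $\widetilde N_O$, $\log\Phi$ and $\log\Phi_O$ are all at most $Y^C$. By Lemmas 1 and 2,

$$\beta\le AHY^C,\qquad\Xi\le(LY)^C,\qquad Z\le A^LY^C,\qquad\Lambda_0=\gamma^{-2c}K^\alpha\le Y^{C\kappa^2}K^\alpha.$$

As $L\le A^L$ and $L\le C\kappa^2\log(2/\alpha)$, Proposition 4 gives (2).

For the first bound, take $\alpha=1/\log K$. Then $K^\alpha=e$, and

$$A^{C\kappa^2\log(2/\alpha)}=(2\log K)^{C\kappa^2\log A}\le Y^{C\kappa^2\log A}.\qquad∎$$

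### B.6. Proof of the regret bound for Legendre-OMLE (Theorem 2)

If $H>K$, then $R_K\le HK\le H^2$, so assume $H\le K$. In this case $\bar B=\mathcal O(\sqrt{\log K})$ and $1/\gamma=\mathcal O((\log K)^{d/2})$.

Use Lemma 3 with the same cutoff $\Omega^2=\log K/\log\log K$ for all $j$. This gives $\Lambda_j=K^{o(1)}$ and $\eta_j=\eta:=C_{d,\nu,B}\,\Omega^{-\nu-1}$. Since $\nu+1>d$, we have $\eta\le\gamma$ for large $K$. Thus (5) holds with

$$L=\Big\lceil\frac{\log K}{\log(1/\eta)}\Big\rceil=\mathcal O\Big(\frac{\log K}{\log\log K}\Big).$$

It follows that $Z=K^{o(1)}$ and $\gamma^{-L}\le\eta^{-L}\le K^{1+o(1)}$.

Let $x=d/(\nu+1)<1/4$. Lemmas 1 and 2 give $\Xi\le K^{2x+o(1)}$ and $\beta\le H(HK)^{2x}K^{o(1)}$. Proposition 4 then yields $R_K\le H^{5/2+x}K^{1/2+2x+o(1)}$. ∎

### B.7. The regret is exponential in $\kappa^2$ (Theorem 3)

We hide a bandit with $\bar A=A^n$ arms in an oscillation of the state density. The oscillation survives the process noise, but the sensor almost erases it.

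**Construction.** Set

$$\omega^2=\frac{12\log K}{\kappa^2},\qquad\omega'=(1+\kappa^{-2})\,\omega,\qquad\varrho=e^{-\omega\omega'/2},\qquad\Delta=\frac18\sqrt{\frac{\bar A}{K}},\qquad b=\frac{2^n\Delta}{\varrho^{n-1}}.$$

Since $\omega'\le2\omega$ and $n-1\le\kappa^2/48$, we have $\varrho^{n-1}\ge K^{-1/4}$. Since $2^n\le\bar A\le K^{1/6}$, we have $b\le1/8$.

A model is indexed by a secret sequence $(a_1^*,\dots,a_n^*)$. Write $I_h=\mathbf 1\{a_h=a_h^*\}$. Let $c_1=1$, and let $c_h=\sin(\omega s_h)$ for $h\ge2$. Denote by $\mathcal N_v$ the centered Gaussian density of variance $v$.

The center of $m_1$ has density $\mathcal N_{\kappa^2}$. For $h<n$, the center of $m_{h+1}$ has density

$$x\mapsto\mathcal N_{\kappa^2}(x)\big(1+I_hc_h\sin(\omega'x)\big).$$

The reward $r_n$ is Bernoulli with mean $(1+bI_nc_n)/2$. All other rewards, and all later centers, are zero. We first study this model and then clip its centers to $[-B,B]$.

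**The observable law.** If $x\sim\mathcal N_{\kappa^2}$ and $s=x+\xi$ with $\xi\sim\mathcal N$, Gaussian conditioning gives $\mathbb E[\sin(\omega'x)\mid s]=\varrho\sin(\omega s)$. The conditional density of $s_{h+1}$ is therefore $\mathcal N_{\kappa^2+1}(s_{h+1})(1+\varrho I_hc_hc_{h+1})$.

Let $\mathbb E_0$ refer to the law under which the pairs $(s_h,o_h)$ are independent with $s_h\sim\mathcal N_{\kappa^2+1}$, and $r_n$ is a fair coin. For given actions, the likelihood ratio of $(o_1,\dots,o_n,r_n)$ with respect to this law is

$$\mathbb E_0\Big[\big(1+(2r_n-1)bI_nc_n\big)\prod_{h<n}(1+\varrho I_hc_hc_{h+1})\;\Big|\;o_1,\dots,o_n,r_n\Big]. \tag{16}$$

Under $\mathbb E_0$, the state $s_h$ given $o_h$ is Gaussian with variance $\kappa^2(\kappa^2+1)/(2\kappa^2+1)\ge\kappa^2/2$. Hence, for $h\ge2$,

$$\big|\mathbb E_0[c_h\mid o_h]\big|\le e^{-\omega^2\kappa^2/4}=K^{-3},\qquad\Big|\mathbb E_0[c_h^2\mid o_h]-\tfrac12\Big|\le K^{-3}.$$

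Expand (16) over subsets of its $n$ factors, counting the reward factor as the last. A nonempty proper subset contains exactly one of the factors $h-1$ and $h$ for some $h\ge2$. Then $c_h$ appears to the first power, and the term is at most $K^{-3}$ in absolute value. The full subset contains $\prod_{h=2}^nc_h^2$, whose conditional mean is within $nK^{-3}$ of $2^{1-n}$. So (16) is within $(2^n+n)K^{-3}$ of

$$1+2\Delta(2r_n-1)\prod_{h\le n}I_h .$$

This is the likelihood ratio of a bandit with $\bar A$ arms and uninformative observations. Its secret arm has mean $1/2+\Delta$, and all other arms have mean $1/2$.

Each center has density at most $2\mathcal N_{\kappa^2}$, so clipping changes it with probability at most $4e^{-B^2/(2\kappa^2)}\le4K^{-3}$. The clipped model is a Gaussian POMDP. Under any policy, the probability of any event in one episode differs from its probability in the bandit by at most $(2^{n-1}+4.5n)K^{-3}\le K^{-5/2}$. Here we used $2^n\le K^{1/6}$ and $K\ge64$.

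**The bandit.** We use the argument of Auer et al. (2002). Let $N_i$ be the expected number of plays of arm $i$ when all arms are fair. The Kullback–Leibler divergence from a fair coin to one with mean $1/2+\Delta$ is at most $4\Delta^2$. By Pinsker's inequality, when $i$ is the secret arm it is played at most $N_i+K\Delta\sqrt{2N_i}$ times in expectation. The average of this quantity over $i$ is at most $K(1/2+\sqrt2/8)$. Some secret arm therefore causes expected regret at least $\sqrt{\bar AK}/25$.

Returns lie in $[0,1]$, so passing from the bandit to the clipped POMDP lowers the expected regret by at most $(K+K^2)K^{-5/2}\le1/4$. Since $\bar AK\ge128$, what remains is at least $\sqrt{\bar AK}/60$. ∎
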